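# The parallel subgradient method over fixed point sets for nonconvex objectives with pseudomonotone conservative fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iiduka's parallel subgradient method minimizes a sum of convex functions over an intersection of fixed point sets in a real Hilbert space. His main theorem states that a bounded run with diminishing, nonsummable step sizes has a subsequence converging weakly to a solution. We remove convexity and strengthen the conclusion, keeping the algorithm and the step sizes. The mappings are quasi-nonexpansive and demiclosed, with a common fixed point. The objectives are Lipschitz on bounded sets, and their generalized gradients obey the chain rule along curves. If the sum of these gradients is pseudomonotone in the sense of Brézis, then every bounded run has an index set of step-weighted density one along which all weak cluster points are stationary. No error bound or constraint qualification is needed. The condition is exact: if it fails, then for a suitable linear perturbation, suitable quasi-nonexpansive mappings and suitable step sizes, a run converges weakly to a nonstationary point. In the same sense, class $(S)_+$ is the exact condition for a strongly convergent subsequence. Under $(S)_+$ and a Sard condition, the whole of a bounded run approaches the stationary set in norm.

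## 1 Introduction

A constraint set with an expensive metric projection can often be written as the fixed point set of a cheap mapping. We consider a network in which an operator and finitely many users each hold one such mapping and one nonsmooth objective. They seek to minimize the sum of the objectives over the common fixed points.

Iiduka [1] introduced a parallel subgradient method for this problem. For convex objectives and firmly nonexpansive mappings, [1, Theorem 3.2] gives a subsequence of the iterates that converges weakly to a solution, provided that a solution exists and the iterates are bounded. The proof also uses bounded subgradients.

The later results closest to this theorem retain convexity. In [2, Theorem 3.2] it is extended to quasi-firmly nonexpansive mappings for a related method. Convergence there is strong if one objective is strongly convex, or if the dimension is finite and one objective is strictly convex. For convex bilevel problems, Merchav and Sabach [4] prove convergence to the solution set in finite dimensions. Boţ et al. [5] prove weak convergence in Hilbert space under Hölderian growth or the Attouch–Czarnecki condition. Nonconvex problems have been treated under additional assumptions on the generated sequence [3], and in the bilevel setting, where the constraint is a set of minimizers [6].

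A separate literature studies nonsmooth nonconvex subgradient methods in finite dimensions, either without constraints or with an exact projection [7–11]. Its closest results are those of Davis et al. [8], who show under a Sard condition that all cluster points are stationary, and of Bolte, Pauwels and Ríos-Zertuche [10], who show without it that the essential accumulation points are stationary.

Two obstacles arise in our setting. The mappings need not move the iterates toward the feasible set at any prescribed speed, and the iterates are only weakly relatively compact. We handle both by tracking the squared norm lost in a weak limit. This quantity turns out to be nonincreasing in time, and the limit follows the exact projected subgradient flow wherever it is constant.

There are three contributions. Throughout, the mappings are quasi-nonexpansive and demiclosed, with a common fixed point.

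1. For objectives with a pseudomonotone conservative field, a bounded run with small steps spends almost all of its time weakly near the stationary set (Theorems 3.1 and 3.2). This covers convex functions, nonconvex perturbations of them through compact operators, and all locally Lipschitz semialgebraic functions on $\mathbb R^N$, as specified in Proposition 2.1.
2. Pseudomonotonicity is necessary if the subsequence theorem is to hold for all such mappings, all diminishing nonsummable step sizes and all linear perturbations. Class $(S)_+$ plays the same role for strong convergence (Theorems 3.3 and 4.1).
3. For solvable convex problems, boundedness of the iterates can be replaced by the necessary condition $\liminf_n\|x_n\|<\infty$, provided that the subgradients are bounded along bounded subsequences (Theorem 3.4).

Several tools are borrowed. Passing to a differential inclusion and using a Sard condition follow [7, 8], and the use of invariant measures follows [10–12]. Pseudomonotonicity comes from [13, 14], and its use under a time integral is modeled on [15]. Carrying an energy defect along with a weak limit is familiar from evolution equations; see, for example, [16].

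Section 2 gives the preliminaries and the problem. Section 3 analyzes the algorithm. Section 4 constructs examples showing that the assumptions are needed, and Section 5 concludes.

## 2 Mathematical preliminaries

### 2.1 Quasi-nonexpansivity and generalized gradients

Let $H$ be a real Hilbert space, let $B_R:=\{x:\|x\|\le R\}$, and let $\rightharpoonup$ denote weak convergence. Cluster points are always limits of subsequences.

A mapping $T:H\to H$ is *quasi-nonexpansive* if $\|T(x)-z\|\le\|x-z\|$ for all $x\in H$ and $z\in\operatorname{Fix}(T)$. Its fixed point set is then closed and convex. We call $T$ *demiclosed* if $u_k\rightharpoonup u$ and $u_k-T(u_k)\to0$ imply $u\in\operatorname{Fix}(T)$. Nonexpansive mappings have both properties [17, Chapter 4].

We use Opial's lemma [17, Chapter 2]: if $(u_k)$ is bounded, all its weak cluster points lie in $Z$, and $\lim_k\|u_k-z\|$ exists for every $z\in Z$, then $(u_k)$ converges weakly.

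The next definition adapts that of Bolte and Pauwels [9].

**Definition 2.1.** Let $h:H\to\mathbb R$ be Lipschitz on bounded sets. A set-valued mapping $D:H\rightrightarrows H$ is a *conservative field* for $h$ if:

- (a) $D$ has nonempty closed convex values and is bounded on bounded sets;
- (b) $u_k\to u$, $g_k\in D(u_k)$ and $g_k\rightharpoonup g$ imply $g\in D(u)$;
- (c) for every Lipschitz curve $\xi$ and almost every $t$, we have $(h\circ\xi)'(t)=\langle g,\dot\xi(t)\rangle$ for all $g\in D(\xi(t))$.

**Definition 2.2.** Consider sequences with
$$u_k\rightharpoonup u,\qquad g_k\in D(u_k),\qquad \limsup_k\langle g_k,u_k-u\rangle\le0 .$$
A conservative field $D$ is *pseudomonotone* if, for all such sequences, $\langle g_k,u_k-u\rangle\to0$ and every weak cluster point of $(g_k)$ lies in $D(u)$. It is of *class $(S)_+$* if, for all such sequences, $u_k\to u$.

This is the topological notion of [13, 14], not the generalized convexity notion of the same name. Passing to subsequences shows that a pseudomonotone field satisfies
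$$u_k\rightharpoonup u,\ \ g_k\in D(u_k)\quad\Longrightarrow\quad\liminf_k\langle g_k,u_k-u\rangle\ge0. \tag{1}$$

**Proposition 2.1.** *Let all functions below be Lipschitz on bounded sets, and let $\partial$ denote the Clarke subdifferential.*

1. *$\partial h$ is conservative for $h$ if $h$ or $-h$ is Clarke regular (for example, convex or $C^1$), or if $H=\mathbb R^N$ and $h$ is semialgebraic.*
2. *Class $(S)_+$ implies pseudomonotonicity. If $\dim H<\infty$, every conservative field is of class $(S)_+$.*
3. *If $h$ is convex, $\partial h$ is pseudomonotone. If $h$ is strongly convex, $\partial h$ is of class $(S)_+$.*
4. *If $D$ is conservative for $h$ on a Hilbert space $H'$ and $K:H\to H'$ is compact and linear, then $K^*DK$ is a pseudomonotone conservative field for $h\circ K$.*
5. *A finite sum of conservative fields is conservative for the sum of the functions. It is pseudomonotone if all summands are, and of class $(S)_+$ if in addition one summand is.*

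*Proof.* 1. Properties (a) and (b) are standard [18, Section 2.1]. Let $h$ be regular, and let $\xi$ and $h\circ\xi$ be differentiable at $t$. For $g\in\partial h(\xi(t))$,
$$\langle g,\pm\dot\xi(t)\rangle\le h'(\xi(t);\pm\dot\xi(t))=\pm(h\circ\xi)'(t),$$
which gives (c). If $-h$ is regular, use $\partial(-h)=-\partial h$. The chain rule for semialgebraic functions is proved in [8, Section 5].

2. The first claim follows from (a) and (b), and the second is immediate.

3. For sequences as in Definition 2.2 and $z\in H$, the subgradient inequality reads
$$h(z)\ge h(u_k)+\langle g_k,z-u\rangle-\langle g_k,u_k-u\rangle .$$
Taking $z=u$ and using weak lower semicontinuity gives $\langle g_k,u_k-u\rangle\to0$. Taking $z$ arbitrary then shows that weak cluster points of $(g_k)$ lie in $\partial h(u)$. The second claim follows from strong monotonicity.

4. Properties (a)–(c) are inherited from $D$. Write $g_k=K^*s_k$ with $s_k\in D(Ku_k)$. Since $Ku_k\to Ku$ and $(s_k)$ is bounded, $\langle g_k,u_k-u\rangle\to0$. By (b), the weak cluster points of $(s_k)$ lie in $D(Ku)$.

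5. A finite sum of weakly compact convex sets is weakly compact and convex, which gives (a). Property (b) follows by extracting weakly convergent subsequences of the summands, and (c) is additive. If all summands are pseudomonotone, (1) forces the pairing of each summand with $u_k-u$ to tend to zero. Now apply Definition 2.2 to each summand. ∎

### 2.2 Notation, assumptions, and main problem

Let $\mathcal I:=\{0,1,\dots,I\}$, where user $0$ is the operator. User $i$ has private access to $T^{(i)}:H\to H$ and to a field $D^{(i)}$ for its objective $f^{(i)}:H\to\mathbb R$. As in [1], the operator exchanges messages with every user. Put
$$X:=\bigcap_{i\in\mathcal I}\operatorname{Fix}(T^{(i)}),\qquad f:=\sum_{i\in\mathcal I}f^{(i)},\qquad D:=\sum_{i\in\mathcal I}D^{(i)} .$$

**Problem 2.1.** Assume the following.

- (A1) Each $T^{(i)}$ is quasi-nonexpansive and demiclosed, and $X\neq\emptyset$.
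- (A2) Each $f^{(i)}$ is Lipschitz on bounded sets, and $D^{(i)}$ is a conservative field for it.
- (A3) $D$ is pseudomonotone.

Find a point of the stationary set
$$S:=\{x\in X:\ \text{some }g\in D(x)\text{ satisfies }\langle g,z-x\rangle\ge0\text{ for all }z\in X\}.$$

Suppose that the $f^{(i)}$ are convex and Lipschitz on bounded sets, with $D^{(i)}=\partial f^{(i)}$. Then (A2) and (A3) hold, and $S$ is the set $X^\star$ of minimizers of $f$ over $X$. This is the problem of [1], apart from the Lipschitz condition. That condition supplies the bound on subgradients used in [1, Lemma 3.1(i)], and Example 4.1 shows that some such bound is indispensable.

The set $S$ is weakly sequentially closed. Indeed, let $u_k\in S$, with corresponding vectors $g_k$, and let $u_k\rightharpoonup u$. Then $u\in X$, so $\langle g_k,u_k-u\rangle\le0$. By (A3), this pairing tends to zero, and any weak cluster point $g$ of $(g_k)$ lies in $D(u)$. Passing to the limit gives $\langle g,z-u\rangle\ge0$ for all $z\in X$.

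## 3 Parallel subgradient algorithm for nonsmooth nonconvex optimization over fixed point sets

Let $P^{(i)}$ be the metric projection onto a closed convex set containing $\operatorname{Fix}(T^{(i)})$. The choice $P^{(i)}=\mathrm{Id}$ below gives [1, Algorithm 3.1]. Bounded sets give the variant [1, (2)], whose iterates are automatically bounded.

**Algorithm 3.1.**

*Step 0.* Fix $\alpha\in(0,1)$, step sizes $\lambda_n>0$ and $x_0\in H$.

*Step 1.* Each user $i\in\mathcal I$ picks $g_n^{(i)}\in D^{(i)}(x_n)$ and computes
$$y_n^{(i)}:=T^{(i)}\big(x_n-\lambda_ng_n^{(i)}\big),\qquad x_n^{(i)}:=P^{(i)}\big(\alpha x_n+(1-\alpha)y_n^{(i)}\big).$$

*Step 2.* The operator broadcasts $x_{n+1}:=\frac1{I+1}\sum_{i}x_n^{(i)}$. Increase $n$ by one and return to Step 1.

We write
$$\gamma:=\frac{1-\alpha}{I+1},\qquad g_n:=\sum_ig_n^{(i)}\in D(x_n),\qquad \rho_n:=\sum_i\|x_n-y_n^{(i)}\|^2 .$$
The first lemma is the usual one-step estimate; compare [1, Lemma 3.1].

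**Lemma 3.1.** *Under (A1), for all $z\in X$ and all $n$,*
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\gamma\lambda_n\langle g_n,x_n-z\rangle+\gamma\lambda_n^2\sum_i\|g_n^{(i)}\|^2-\alpha\gamma\rho_n. \tag{2}$$

*Proof.* The projection $P^{(i)}$ is nonexpansive and fixes $z$, so
$$\|x_n^{(i)}-z\|^2\le\alpha\|x_n-z\|^2+(1-\alpha)\|y_n^{(i)}-z\|^2-\alpha(1-\alpha)\|x_n-y_n^{(i)}\|^2 .$$
Insert $\|y_n^{(i)}-z\|\le\|x_n-z-\lambda_ng_n^{(i)}\|$, expand the square, and average over $i$ using the convexity of $\|\cdot\|^2$. ∎

We next pass to continuous time. Fix $R>0$, and choose $G>0$ such that $\sum_i\|g^{(i)}\|\le G$ whenever $x\in B_R$ and $g^{(i)}\in D^{(i)}(x)$.

A *segment* is a finite or infinite list of consecutive iterates of a run, all lying in $B_R$. Assign it times with $t_{n+1}=t_n+\gamma\lambda_n$, starting anywhere. Its *interpolant* equals $(x_n,g_n,\|x_n\|^2)$ on $[t_n,t_{n+1})$ and zero outside these intervals. A sequence of interpolants is *fine* if every bounded interval is eventually covered by their time intervals, and the largest step size used on it tends to zero.

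Each argument below involves countably many segments, so their iterates and vectors $g_n$ lie in a separable closed subspace $H_0$. Define
$$\Omega:=\Big\{(\xi,v,r)\in L^2\big(\mathbb R,e^{-|t|}dt;\,H_0\times H_0\times\mathbb R\big):\ \|\xi\|^2\le r\le R^2,\ \|v\|\le G\ \text{ a.e.}\Big\}.$$
This set is bounded, closed and convex in a separable Hilbert space. With the weak topology it is therefore compact and metrizable. The shift $\theta\omega:=\omega(\cdot+1)$ is a homeomorphism of $\Omega$. The *defect* of $\omega=(\xi,v,r)$ is
$$\Delta(t):=r(t)-\|\xi(t)\|^2\ge0 .$$

**Lemma 3.2.** *Assume (A1)–(A3). Let a fine sequence $\omega_j=(\xi_j,v_j,r_j)$ converge in $\Omega$ to $\omega=(\xi,v,r)$, and put $q_j:=\langle v_j,\xi_j-\xi\rangle$. After passing to a subsequence, the following hold.*

*(i) For almost every $t$, we have $\xi_j(t)\rightharpoonup\xi(t)\in X$ and $\|\xi_j(t)-\xi(t)\|^2\to\Delta(t)$.*

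*(ii) $\Delta$ agrees almost everywhere with a nonincreasing function.*

*(iii) If $\Delta$ is almost everywhere constant on an open interval $J$, then $q_j\to0$ in $L^1_{\rm loc}(J)$ and $\xi$ has a Lipschitz representative on $J$. For almost every $t\in J$,*
$$v(t)\in D(\xi(t)),\qquad\langle\dot\xi(t)+v(t),z-\xi(t)\rangle\ge0\ \ (z\in X),\qquad(f\circ\xi)'(t)=-\|\dot\xi(t)\|^2. \tag{3}$$
*In particular, on any subinterval where $f\circ\xi$ is constant, $\xi$ is a constant belonging to $S$.*

*Proof.* (i) Sum (2) over the steps between times $s<t$. The quadratic terms and the contributions of the two incomplete steps are of the order of the largest step size. Hence
$$\|\xi_j(t)-z\|^2-\|\xi_j(s)-z\|^2+2\int_s^t\langle v_j,\xi_j-z\rangle\,d\tau\le o(1)\qquad(j\to\infty), \tag{4}$$
uniformly for $s,t$ in a bounded interval and $z$ in a bounded subset of $X$.

The same summation shows that the sum of the $\rho_n$ over any bounded time interval is bounded in $j$. The step function equal to $\rho_n$ on $[t_n,t_{n+1})$ therefore tends to zero in $L^1_{\rm loc}$. Along a subsequence it tends to zero almost everywhere. At each such time $t$, demiclosedness applied to the points $x_n-\lambda_ng_n^{(i)}$ shows that all weak cluster points of $(\xi_j(t))_j$ lie in $X\cap H_0$.

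Fix $z\in X$ and put $c_z:=2G(R+\|z\|)+G^2$. By (2), $\|x_n-z\|^2-c_zt_n$ is nonincreasing as long as $\lambda_n\le1$. Helly's selection theorem gives a subsequence along which $\|\xi_j(t)-z\|$ converges for every $t$. A diagonal argument achieves this for a countable dense subset of $X\cap H_0$, and hence for all $z\in X\cap H_0$.

By Opial's lemma, for almost every $t$ the sequence $\xi_j(t)$ converges weakly to a point of $X\cap H_0$. Its distance to that point converges, so $r_j(t)=\|\xi_j(t)\|^2$ converges too. By dominated convergence, these limits equal $\xi(t)$ and $r(t)$ almost everywhere. This proves (i).

(ii) Let $\mathcal T$ be the set of full measure on which (i) holds. The functions $q_j$ are uniformly bounded, and $\liminf_jq_j\ge0$ on $\mathcal T$ by (1). Their negative parts thus tend to zero in $L^1_{\rm loc}$, so
$$Q(s,t):=\limsup_j\int_s^tq_j\,d\tau=\limsup_j\int_s^t|q_j|\,d\tau .$$
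Write $\langle v_j,\xi_j-z\rangle=q_j+\langle v_j,\xi-z\rangle$ in (4) and let $j\to\infty$. For $s<t$ in $\mathcal T$ and $z\in X$ we obtain
$$\|\xi(t)-z\|^2+\Delta(t)+2Q(s,t)+2\int_s^t\langle v,\xi-z\rangle\,d\tau\le\|\xi(s)-z\|^2+\Delta(s). \tag{5}$$
The choice $z=\xi(s)$ gives
$$\|\xi(t)-\xi(s)\|^2+\Delta(t)-\Delta(s)+2Q(s,t)\le2G\int_s^t\|\xi(\tau)-\xi(s)\|\,d\tau. \tag{6}$$
For a smooth compactly supported $\varphi\ge0$ and $h>0$, it follows that
$$\int\varphi(s)\frac{\Delta(s+h)-\Delta(s)}h\,ds\le2G\sup_{0\le u\le h}\int\varphi(s)\|\xi(s+u)-\xi(s)\|\,ds .$$
The right side tends to zero as $h\downarrow0$, by continuity of translations in $L^1$. Thus $\Delta'\le0$ in the sense of distributions, which proves (ii).

(iii) Remove a null set from $\mathcal T$ so that $\Delta$ is constant on $\mathcal T\cap J$. For $s<t$ in this set, let $M$ be the supremum of $\|\xi(\tau)-\xi(s)\|$ over $\tau\in\mathcal T\cap[s,t]$. By (6), $M^2\le2G(t-s)M$. Hence $\xi$ has a $2G$-Lipschitz representative on $J$, with values in $X$.

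Using (6) again gives $Q(s,t)\le G^2(t-s)^2$. Since $Q$ is subadditive over adjacent intervals, arbitrarily fine partitions with points in $\mathcal T$ give $Q(s,t)=0$. Thus $q_j\to0$ in $L^1_{\rm loc}(J)$.

Pass to a subsequence with $q_j\to0$ almost everywhere on $J$. By (A3), for almost every $t\in J$ all weak cluster points of $(v_j(t))_j$ lie in $D(\xi(t))$. By Mazur's lemma, suitable convex combinations of the tails of $(v_j)$ converge to $v$ almost everywhere. Therefore, for almost every $t\in J$ and all $y\in H$,
$$\langle v(t),y\rangle\le\limsup_j\langle v_j(t),y\rangle\le\max_{g\in D(\xi(t))}\langle g,y\rangle .$$
As $D(\xi(t))$ is closed and convex, it contains $v(t)$.

By (5) and continuity, for all $s<t$ in $J$ and $z\in X$,
$$\|\xi(t)-z\|^2-\|\xi(s)-z\|^2+2\int_s^t\langle v,\xi-z\rangle\,d\tau\le0 .$$
Differentiate at a point where $\xi$ is differentiable and which is a Lebesgue point of $v$. This gives the second relation in (3), simultaneously for all $z$. Taking $z=\xi(t\pm h)$ there, dividing by $h$ and letting $h\downarrow0$ gives $\langle\dot\xi+v,\dot\xi\rangle=0$. The chain rule then yields the third relation. The final assertion follows from (3) with $\dot\xi=0$. ∎

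### 3.1 Small and constant step sizes

**Theorem 3.1.** *Assume (A1)–(A3). Let $R>0$ and $\varepsilon>0$, and let $C\subset H$ be weakly closed and disjoint from $S$. There exist $\bar\lambda>0$ and $L>0$ with the following property. If consecutive iterates $x_p,\dots,x_q$ of Algorithm 3.1 lie in $B_R$, and*
$$\max_{p\le n\le q}\lambda_n\le\bar\lambda,\qquad\sum_{n=p}^q\lambda_n\ge L,$$
*then*
$$\sum_{p\le n\le q,\ x_n\in C}\lambda_n\le\varepsilon\sum_{n=p}^q\lambda_n .$$

In particular, a run in $B_R$ with constant step size $\lambda\le\bar\lambda$ visits $C$ with upper frequency at most $\varepsilon$. The constants do not depend on the starting point or on the subgradients selected.

For convex objectives, [1, Theorem 3.1] gives explicit $O(\lambda)$ bounds for two separate lower limits, one for feasibility and one for the objective. Theorem 3.1 has no explicit rate, but it controls feasibility and stationarity at the same iterates, at almost all times, and without convexity. Finite-dimensional results of this type, without fixed point constraints, appear in [11].

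*Proof.* Suppose the assertion is false. Then for each $j\ge1$ there is a finite segment with step sizes at most $1/j$ and total step size at least $j$ that violates the conclusion. Let $\omega_j=(\xi_j,v_j,r_j)$ be its interpolant, with time interval $[0,L_j)$. Then $L_j\to\infty$.

Let $M_j$ be the set of integers in $[\sqrt{L_j},L_j-\sqrt{L_j}]$. Let $M_j'$ consist of those $m\in M_j$ for which $\{t\in[m,m+1]:\xi_j(t)\in C\}$ has measure at least $\varepsilon/2$. We have
$$\varepsilon L_j\le|M_j'|+\tfrac\varepsilon2L_j+O(\sqrt{L_j}),$$
so $\liminf_j|M_j'|/|M_j|\ge\varepsilon/2$. Define measures on $\Omega$ by
$$\nu_j:=\frac1{|M_j|}\sum_{m\in M_j}\delta_{\theta^m\omega_j},\qquad\nu_j':=\frac1{|M_j|}\sum_{m\in M_j'}\delta_{\theta^m\omega_j}.$$
Along a subsequence they converge weakly to a probability measure $\nu$ and a nonzero measure $\nu'\le\nu$. The measure $\nu$ is $\theta$-invariant, since shifting changes $\nu_j$ by at most $2/|M_j|$ in total variation.

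Every point of the support of $\nu$ is a subsequential limit of points $\theta^{m_j}\omega_j$ with $m_j\in M_j$. Such a sequence is fine, so Lemma 3.2 applies to it. For points in the support of $\nu'$ we may take $m_j\in M_j'$.

Consider
$$E(\omega):=\int_0^1\Delta(t)\,dt,\qquad F(\omega):=\int_0^1f(\xi(t))\,dt. \tag{7}$$
Both functions are bounded and norm continuous on $\Omega$. They are Borel for the weak topology, because the weak and norm Borel sets of a separable Hilbert space coincide.

By Lemma 3.2(ii), $E\circ\theta\le E$ on the support of $\nu$. The two sides have the same integral, so they are equal $\nu$-almost everywhere. By invariance, $\nu$-almost every $\omega$ satisfies $E(\theta^m\omega)=E(\omega)$ for all $m\in\mathbb Z$. A nonincreasing function with the same integral over every interval $[m,m+1]$ is constant. Hence $\nu$-almost every $\omega$ has constant defect.

For these $\omega$, Lemma 3.2(iii) shows that $f\circ\xi$ is nonincreasing. Repeating the preceding argument with $F$ shows that $f\circ\xi$ is constant for $\nu$-almost every $\omega$. Thus, for $\nu$-almost every $\omega$, the path $\xi$ is a constant belonging to $S$.

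Since $0\ne\nu'\le\nu$, some $\omega$ in the support of $\nu'$ has $\xi\equiv x^\star\in S$. By Lemma 3.2(i), along a subsequence with $m_j\in M_j'$, we have $\xi_j(m_j+t)\rightharpoonup x^\star$ for almost every $t$. As $C$ is weakly closed and $x^\star\notin C$, the measure of $\{t\in[0,1]:\xi_j(m_j+t)\in C\}$ tends to zero. This contradicts $m_j\in M_j'$. ∎

### 3.2 Diminishing step sizes

We now use the rule of [1]:
$$\text{(C2)}\qquad\lim_{n\to\infty}\lambda_n=0,\qquad\sum_{n=0}^\infty\lambda_n=\infty .$$

**Theorem 3.2.** *Assume (A1)–(A3) and (C2), and let the sequence $(x_n)$ generated by Algorithm 3.1 be bounded. Then there is a set $\mathcal N\subset\mathbb N$ with*
$$\lim_{N\to\infty}\frac{\sum_{n\le N,\ n\in\mathcal N}\lambda_n}{\sum_{n\le N}\lambda_n}=1$$
*such that every weak cluster point of $(x_n)_{n\in\mathcal N}$ lies in $S$. In particular, $S\neq\emptyset$, and a subsequence converges weakly to a point of $S$. If $S$ is a singleton, then $(x_n)_{n\in\mathcal N}$ converges weakly to it.*

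Compared with [1, Theorem 3.2], convexity is replaced by (A2) and (A3), firm nonexpansivity is replaced by (A1), and solvability is not assumed. The conclusion concerns a set of indices of weighted density one instead of one unspecified subsequence. When $H=\mathbb R^N$ and all mappings are the identity, it recovers the stationarity of essential accumulation points proved in [10].

*Proof.* Let $(x_n)\subset B:=B_R\cap H_0$, and let $d_w\le1$ be a metric for the weak topology of $B$. The set $S_0:=S\cap B$ is weakly compact. It is nonempty, since otherwise Theorem 3.1 with $C=B$ and $\varepsilon=1/2$ would fail for long, late segments.

Put $a_n:=d_w(x_n,S_0)$. For $\eta>0$, the set $\{x\in B:d_w(x,S_0)\ge\eta\}$ is weakly closed and disjoint from $S$. Apply Theorem 3.1 to it, with $p$ fixed and large and $q\to\infty$. As $\eta$ and $\varepsilon$ are arbitrary,
$$b_N:=\sup_{N'\ge N}\frac{\sum_{n\le N'}\lambda_na_n}{\sum_{n\le N'}\lambda_n}\ \downarrow\ 0 .$$
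If all $a_n$ vanish, take $\mathcal N=\mathbb N$. Otherwise every $b_N$ is positive, and we set $\mathcal N:=\{n:a_n\le\sqrt{b_n}\}$. Then
$$\sum_{n\le N,\ n\notin\mathcal N}\lambda_n\le b_N^{-1/2}\sum_{n\le N}\lambda_na_n\le\sqrt{b_N}\sum_{n\le N}\lambda_n .$$
Since $a_n\to0$ along $\mathcal N$, all weak cluster points along $\mathcal N$ lie in $S_0$. ∎

Class $(S)_+$ gives conclusions in norm and for the whole sequence.

**Theorem 3.3.** *Assume (A1), (A2) and (C2). Let $D$ be of class $(S)_+$, and let $(x_n)$ be bounded.*

*(i) The sequence $(x_n)$ is relatively compact in norm, and a subsequence converges strongly to a point of $S$.*

*(ii) If $f(S)$ has empty interior, then $(f(x_n))$ converges and $\operatorname{dist}(x_n,S)\to0$.*

Both situations in which [2, Theorem 3.2] obtains strong convergence satisfy $(S)_+$ and have a unique stationary point. Theorem 3.3 also allows, for example, an operator whose objective is strongly convex with an arbitrarily small modulus, together with users whose objectives are as in Proposition 2.1(4).

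The condition in (ii) is the weak Sard property of [7, 8]. It holds for convex problems. It also holds when $H=\mathbb R^N$ and both $X$ and the graphs of the $D^{(i)}$ are semialgebraic. In that case $S$ is a finite union of connected smooth manifolds. Along a smooth curve in $S$, the vector $g$ in the definition of $S$ is orthogonal to the velocity. The chain rule then makes $f$ constant on each manifold.

*Proof.* (i) Let $\bar\omega=(\bar\xi,\bar v,\bar r)$ interpolate the whole run, with $t_0=0$. Let $\Lambda$ be the set of cluster points of $(\theta^m\bar\omega)_{m\ge0}$. It is compact, $\theta\Lambda=\Lambda$, and Lemma 3.2 applies to each of its points.

The function $E$ in (7) is concave and norm continuous, hence weakly upper semicontinuous. Let $\omega$ maximize it on $\Lambda$. Lemma 3.2(ii) and maximality give $E(\theta^{-1}\omega)=E(\omega)$, so the defect of $\omega$ is constant on $(-1,1)$. By Lemma 3.2(iii), a subsequence of $q_j$ tends to zero almost everywhere there. Class $(S)_+$ and Lemma 3.2(i) now give $\Delta=0$ there. Thus $E=0$ on $\Lambda$, and by invariance every point of $\Lambda$ has zero defect on $\mathbb R$.

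Let $\theta^{m_j}\bar\omega=(\xi_j,v_j,r_j)\to(\xi,v,r)$ with $m_j\to\infty$, and pass to the subsequence of Lemma 3.2. Then $\xi$ is Lipschitz, and $\xi_j(s)\to\xi(s)$ in norm for almost every $s$. If $\tau_j\to\tau$ and $s<\tau$ is such a time, (4) with $z=\xi(s)$ gives
$$\limsup_j\|\xi_j(\tau_j)-\xi(s)\|^2\le4GR(\tau-s).$$
Letting $s\uparrow\tau$ gives $\xi_j(\tau_j)\to\xi(\tau)$. The convergence is therefore locally uniform.

Given indices $p_j\to\infty$, apply this with $m_j=\lfloor t_{p_j}\rfloor$, along a subsequence on which $t_{p_j}-m_j$ converges. We obtain, along a subsequence,
$$\bar\xi(t_{p_j}+\cdot)\to\zeta\quad\text{locally uniformly in norm}, \tag{8}$$
where $\zeta$ is a Lipschitz curve satisfying (3). In particular $x_{p_j}\to\zeta(0)$. This proves relative compactness, and Theorem 3.2 completes (i).

(ii) Suppose that $\liminf_nf(x_n)<c<c'<\limsup_nf(x_n)$. We may choose $c\notin f(S)$. There are indices $p_j<p_j'$, with $p_j\to\infty$, such that
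$$f(x_{p_j})\le c<f(x_n)\quad(p_j<n\le p_j'),\qquad f(x_{p_j'})\ge c' .$$
Take $\zeta$ from (8). Both $x_{p_j}$ and $x_{p_j+1}$ tend to $\zeta(0)$, so $f(\zeta(0))=c$. By (3), $f\circ\zeta\le c$ on $[0,\infty)$. Local uniform convergence then forces $t_{p_j'}-t_{p_j}\to\infty$, which in turn gives $f\circ\zeta\ge c$ on $[0,\infty)$. By Lemma 3.2(iii), $\zeta(0)\in S$, contradicting $c\notin f(S)$.

Hence $(f(x_n))$ converges. Every curve in (8) then has constant objective value, so every cluster point of $(x_n)$ lies in $S$. Relative compactness gives $\operatorname{dist}(x_n,S)\to0$. ∎

For convex problems, the boundedness assumption of [1] can be weakened to a necessary condition.

**Theorem 3.4.** *Assume (A1) and (C2). Let the $f^{(i)}$ be continuous and convex, with $D^{(i)}=\partial f^{(i)}$ and $X^\star\ne\emptyset$. Suppose that the $g_n^{(i)}$ are bounded along every bounded subsequence of $(x_n)$. Then a subsequence of $(x_n)$ converges weakly to a point of $X^\star$ if and only if $\liminf_n\|x_n\|<\infty$.*

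*Proof.* Weakly convergent sequences are bounded, which gives necessity. For sufficiency, fix $x^\star\in X^\star$ and a closed ball $B$ centered at $x^\star$ that contains $x_n$ for infinitely many $n$. Suppose that no weak cluster point lies in $X^\star$.

There is then an $\varepsilon>0$ such that every large $n$ with $x_n\in B$ satisfies $\rho_n\ge\varepsilon$ or $f(x_n)\ge f(x^\star)+\varepsilon$. Otherwise demiclosedness and weak lower semicontinuity would produce a weak cluster point in $X^\star$.

In the first case, the term $\alpha\gamma\rho_n$ in (2) dominates the terms of order $\lambda_n$. In the second case, $\langle g_n,x_n-x^\star\rangle\ge\varepsilon$. So, for all large $n$ with $x_n\in B$,
$$\|x_{n+1}-x^\star\|^2\le\|x_n-x^\star\|^2-\gamma\varepsilon\lambda_n .$$
After one sufficiently late visit the iterates remain in $B$. Summing this inequality then contradicts (C2). ∎

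## 4 Examples showing that the assumptions are needed

The chain rule in (A2) cannot be omitted. Daniilidis and Drusvyatskiy [19] construct a Lipschitz function with a bounded subgradient sequence that has no critical cluster point. The next theorem shows that (A3) and $(S)_+$ cannot be weakened for any objective satisfying (A2).

**Theorem 4.1.** *Fix $\alpha\in(0,1)$ and objectives and fields satisfying (A2). Suppose that $D$ is not of class $(S)_+$. Then there are a vector $c\in H$, mappings satisfying (A1), and step sizes satisfying (C2) with the following property. When $f^{(0)}$ and $D^{(0)}$ are replaced by $f^{(0)}-\langle c,\cdot\rangle$ and $D^{(0)}-c$, Algorithm 3.1 with $P^{(i)}=\mathrm{Id}$ has a weakly convergent run with no strongly convergent subsequence.*

*If $D$ is not pseudomonotone, these data can be chosen so that the weak limit is not stationary for the perturbed problem.*

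Linear perturbations preserve (A2), (A3) and $(S)_+$. Thus, under (A2), the field $D$ is pseudomonotone **if and only if** every bounded run, for all linear perturbations and all data satisfying (A1) and (C2), has a subsequence converging weakly to a stationary point. It is of class $(S)_+$ **if and only if** the same holds with strong convergence.

The mappings constructed below are quasi-firmly nonexpansive, as in [2]. We do not claim that they are nonexpansive or that the step sizes are monotone.

*Proof.* *Step 1: the constraint set and the perturbation.* After a translation and passage to a subsequence, there are $u_k\rightharpoonup0$ and $g_k\in D(u_k)$ with
$$g_k\rightharpoonup g,\qquad\langle g_k,u_k\rangle\to-\kappa\le0,\qquad\|u_k\|\to\sigma>0 .$$
If $D$ is not pseudomonotone, we choose these sequences so that $\kappa>0$ or $g\notin D(0)$. In that case $\sigma>0$ follows from Definition 2.1(a), (b).

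We choose $c\neq g$ and $d\ne0$ such that
$$\kappa+\langle g-c,d\rangle\ge0. \tag{9}$$
For the first assertion, any $d\neq0$ and $c=g-d$ will do. For the second we also require
$$\langle g'-c,d\rangle<0\qquad(g'\in D(0)). \tag{10}$$
If $g\notin D(0)$, take $d$ with $\max_{g'\in D(0)}\langle g',d\rangle<\langle g,d\rangle$, and put $c=g-\varepsilon d$ with $\varepsilon>0$ small. If $\kappa>0$, take any $c\notin D(0)\cup\{g\}$, obtain $d$ satisfying (10) by separation, and shorten $d$ until (9) holds.

Let $X$ be the line segment $[0,d]$. When (10) holds, $0$ is not stationary for the perturbed problem over $X$.

*Step 2: a sparse subsequence.* Put $h_k:=g_k-c$, and let $h_k^{(0)}\in D^{(0)}(u_k)-c$ be the operator's summand in a decomposition of $h_k$. For $z\in\{0,d\}$, (9) gives
$$\limsup_k\langle h_k,u_k-z\rangle\le0 .$$
Moreover, $\|u_k-z\|^2\to\sigma^2+\|z\|^2$ and $\liminf_k\|h_k\|\ge\|g-c\|>0$.

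Set $\mu_k:=1/(k+1)$ and $\beta_k:=\gamma^2\mu_k^2\|g-c\|^2/20$. Pass to a subsequence of the pairs $(u_k,h_k)$, relabeled, such that $\sup_{l>k}|\langle u_k,u_l\rangle|\to0$ and, for $z\in\{0,d\}$,
$$\big|\|u_k-z\|^2-\sigma^2-\|z\|^2\big|\le\beta_k,\qquad\langle h_k,u_k-z\rangle\le\beta_k,\qquad\|h_k\|\ge\tfrac12\|g-c\| .$$
Expanding the square gives
$$\|u_k-\gamma\mu_kh_k-z\|^2-\|u_{k+1}-z\|^2\ge-4\beta_k+5\beta_k>0 .$$

Let $\Pi$ be the orthogonal projection onto $d^\perp$, and define
$$b_k:=u_k-\mu_kh_k^{(0)},\qquad a_k:=u_k-\gamma\mu_kh_k-\gamma\eta_k\Pi b_k .$$
Here $\eta_k\in(0,1)$ tends to zero and is so small that
$$\|a_k-z\|>\|u_{k+1}-z\|\qquad(z\in\{0,d\}). \tag{11}$$
The differences $a_k-u_k$, $b_k-u_k$ and $\Pi u_k-u_k$ tend to zero in norm. After discarding finitely many $k$, we may therefore assume that:

- the $b_k$ are distinct;
- $\Pi a_k$, $\Pi b_k$ and $\Pi u_k$ have norm at least $\sigma/2$;
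- the angle between $\Pi a_k$ and $\Pi u_{k+1}$ is at most $2\pi/3$.

*Step 3: connecting curves.* Join $a_k$ to $u_{k+1}$ by
$$\Gamma_k(t)=s(t)d+\varrho(t)e(t),\qquad0\le t\le1 .$$
Here $s$ is affine, and $e(t)$ is the normalized linear interpolation between the unit vectors along $\Pi a_k$ and $\Pi u_{k+1}$. The function $\varrho\ge0$ is determined by requiring $\|\Gamma_k(t)\|^2$ to be affine. Then $\varrho^2$ is concave, so $\varrho\ge\sigma/2$ and the curve is smooth.

For $z\in\{0,d\}$, the function $\|\Gamma_k(t)-z\|^2$ is affine in $t$. By (11), $\langle\Gamma_k'(t),\Gamma_k(t)-z\rangle$ is a negative constant. Also, $\Gamma_k(t)\rightharpoonup0$ as $k\to\infty$, uniformly in $t$. Indeed, $s$ tends to zero, and $\varrho e$ is a combination of $\Pi a_k$ and $\Pi u_{k+1}$ with bounded coefficients.

*Step 4: the run.* For large integers $N_k$, let $(x_n)$ be the concatenation of the lists
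$$u_k,\ \Gamma_k(0),\ \Gamma_k(1/N_k),\ \dots,\ \Gamma_k(1-1/N_k).$$
At $u_k$, use the step size $\mu_k$ and the chosen summands of $h_k$. At all other points, use the provisional step size zero. Write $\tilde g_n^{(i)}$ for the selections from the perturbed fields and $\tilde g_n$ for their sum, and put
$$w_n:=x_n-\lambda_n\tilde g_n^{(0)},\qquad w_n':=w_n+\lambda_n\tilde g_n+\gamma^{-1}(x_{n+1}-x_n).$$
We claim that
$$\langle w_n-w_n',w_n'-z\rangle>0\qquad(z\in\{0,d\}). \tag{12}$$
At $u_k$ we have $w_n=b_k$ and $w_n'=b_k-\eta_k\Pi b_k$, so the left side is $\eta_k(1-\eta_k)\|\Pi b_k\|^2$. At the other points it equals
$$-(\gamma N_k)^{-1}\langle\Gamma_k',\Gamma_k-z\rangle+O(N_k^{-2}),$$
where the error is uniform along $\Gamma_k$. This is positive once $N_k$ is large.

Each inequality (12) is strict and involves only two consecutive iterates. We may thus move the iterates other than the $u_k$ by small amounts tending to zero, preserving (12), so that the $w_n$ are distinct. Choose arbitrary selections at these iterates.

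The sequence $(w_n)$ is weakly null and $\liminf_n\|w_n\|\ge\sigma/2$, so each of its points is isolated in norm. Hence we can replace each zero step size by a positive number below $2^{-n}$, so small that distinctness and (12) persist. Now (C2) holds. Moreover, $x_n\rightharpoonup0$, $w_n\rightharpoonup0$ and $\liminf_n\|x_n\|\ge\sigma/2$.

*Step 5: the mappings.* Inequality (12) is affine in $z$, so it holds for all $z\in X$. In particular, $w_n'\ne w_n$ and $w_n\notin X$. Set $T^{(0)}(w_n):=w_n'$, and let $T^{(0)}$ be the metric projection onto $X$ at all other points. Put $T^{(i)}:=\mathrm{Id}$ for $i\ge1$.

Then $\operatorname{Fix}(T^{(0)})=X$, and
$$\|T^{(0)}(x)-z\|^2+\|x-T^{(0)}(x)\|^2\le\|x-z\|^2\qquad(x\in H,\ z\in X).$$
To check demiclosedness, let $y_j\rightharpoonup y$ and $y_j-T^{(0)}(y_j)\to0$. If infinitely many $y_j$ are not among the $w_n$, their distance to $X$ tends to zero, so $y\in X$. Otherwise $y_j=w_{n_j}$ eventually, with $n_j\to\infty$ because $w_n\neq w_n'$. Then $y=0\in X$. Thus (A1) holds.

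With these mappings, Algorithm 3.1 sends $x_n$ to
$$x_n-\gamma\lambda_n\tilde g_n+\gamma(w_n'-w_n)=x_{n+1}.$$
So $(x_n)$ is a run. It converges weakly to $0$ and has no strongly convergent subsequence. Under (10), its limit is not stationary. ∎

The last example shows that a bound on the subgradients is needed even for convex problems. In infinite dimensions it does not follow from continuity and bounded iterates, so it must be read as a hypothesis of [1, Theorem 3.2].

**Example 4.1.** Let $e,e_0,e_1,\dots$ be orthonormal. Let all mappings be the identity, let $f^{(i)}=0$ for $i\ge1$, and let $(\lambda_n)$ satisfy (C2) with $\gamma\lambda_n\le1/2$. Define
$$f^{(0)}(x):=\max\Big\{\|x\|,\ \sup_n\Big[\sqrt2+\frac{\langle e_n-e_{n+1},x\rangle-1}{\gamma\lambda_n}\Big]\Big\}.$$
On every ball of radius $1/2$, the bracket tends uniformly to $-\infty$ as $n\to\infty$. Hence $f^{(0)}$ is finite, continuous and convex. Its unique minimizer is $0$.

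At $x_n:=e+e_n$, the maximum equals $\sqrt2$ and is attained by the $n$th affine function. Therefore $g_n:=(e_n-e_{n+1})/(\gamma\lambda_n)\in\partial f^{(0)}(x_n)$, and $x_{n+1}=x_n-\gamma\lambda_ng_n$. This run and all the sequences $(x_n^{(i)})$ are bounded, yet $x_n\rightharpoonup e\ne0$.

## 5 Conclusion

We analyzed the parallel subgradient method of [1] for demiclosed quasi-nonexpansive mappings with a common fixed point and for objectives with conservative fields. For bounded runs with diminishing, nonsummable steps, pseudomonotonicity of the total field replaces convexity and gives weak clustering at stationary points along a set of weighted density one. It is also necessary when the mappings, the step sizes and a linear perturbation may vary. Class $(S)_+$ is the corresponding exact condition in norm, and with a Sard condition it gives convergence of the whole sequence to the stationary set. These results provide no rates. We leave open whether the necessity statements hold within the smaller class of nonexpansive mappings.
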